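# Privacy can sustain two competing products that would each die out alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the privacy-aware competitive diffusion of Zhao and Zhang, a user of one product sometimes advocates its rival. In their mean-field equations, privacy cannot save two products that are both too weak to survive alone. We show that in the underlying stochastic process it can.

Let $\lambda$ be the largest adjacency eigenvalue, $\sigma_1,\sigma_2$ the spreading strengths, and $r_{jk}>0$ the probability that a user of product $j$ advocates product $k$. Keep the $r_{jk}$ and $\sigma_k\lambda$ fixed as $\lambda\to\infty$. Suppose that product 2 heals at least $\lambda$ times faster than product 1, and that all users start with product 1. If $\sigma_1\sigma_2r_{12}r_{21}\lambda^2>8$, then on every connected network the market lasts for time $\exp(\lambda^{\Omega(1)})$ with high probability. On stars we find the exact threshold, at which the expected lifetime changes from $O(\log\lambda)$ to $\exp(\Theta(\lambda))$. Without privacy, or with a bounded ratio of healing rates, the expected lifetime on stars is $O(\log\lambda)$ for all fixed values of $\sigma_k\lambda$.

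## I. Introduction

When two products compete by word of mouth, the basic model predicts that the weaker one disappears [2]. Zhao and Zhang [1] observed that privacy changes this outcome. If users hide their choice by sometimes recommending the other product, then a strong product keeps a weak one in the market. We ask whether a strong product is needed at all. *Can two products, neither of which survives alone, keep each other alive through their users' privacy?*

For the mean-field equations of [1] the answer is no. There a single product dies out if its strength is below $1/\lambda$, and two such products die out under every privacy scheme [1, Remark 4]. But these equations overstate what a single product can do. On a large star, the stochastic process with strength $\kappa/\lambda$ dies out in logarithmic time for every constant $\kappa$ [3]. So there is a wide range of strengths above $1/\lambda$ in which a product is still not viable. Our question concerns this range.

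The contributions are the following.

- We prove that privacy, combined with well-separated healing rates, gives long survival at a constant multiple of $1/\lambda$ on every connected network with large $\lambda$. No such statement holds for a single product.
- We find the exact threshold on large stars, and show that both privacy and separated healing rates are needed there.

**Model.** We study the Markov chain whose mean-field approximation is analyzed in [1]. Product $k$ has infection rate $\beta_k$, healing rate $\delta_k$ and strength $\sigma_k=\beta_k/\delta_k$. A user of product $j$ passes product $k$ to each susceptible neighbor at rate $\beta_kr_{jk}$. We label the products and choose the unit of time so that $\delta_1=1$ and $\delta_2=M\ge1$. Put

$$\alpha_{jk}=\lambda\sigma_kr_{jk},\qquad M_*=\min(M,\lambda).$$

The *lifetime* $\tau$ is the first time at which nobody uses either product.

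**Main results.** Fix positive $\alpha_{jk}$, let $\lambda$ be large, and let all users start with product 1.

① **On an arbitrary connected network, if $0<w<1$ and $\alpha_{12}\alpha_{21}>4+4/w$, then $\tau\ge\exp(cM_*\lambda^{-w})$ with probability at least $1-C\exp(-cM_*\lambda^{-w})$.**

② **On a star with $M\ge\lambda$, the expected lifetime is $O(\log\lambda)$ if $\Gamma<1$ and $\exp(\Theta(\lambda))$ if $\Gamma>1$, where**

$$\Gamma=\alpha_{12}\alpha_{21}\,\frac{e^{\alpha_{22}^2}-1}{\alpha_{22}^2}.\tag{1}$$

**Further remarks on Result ①.** An admissible $w$ exists whenever $\alpha_{12}\alpha_{21}>8$. The result makes no assumption on degrees, expansion or the number of users. It includes the perfect privacy schemes of [1], in which a recommendation does not depend on the product used.

**Further remarks on Result ②.** Without privacy we have $\Gamma=0$, and the logarithmic bound still holds. Thus Result ② answers our question. For example, take two equally strong products and let each recommendation be a fair coin. If $\sigma\lambda$ is a constant above $2\sqrt{\ln2}$, then on a large star each product alone dies out in logarithmic time, while the pair lasts for time $e^{c\lambda}$.

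**Technical approach.** We construct functions $W$ of the state for which $e^{-\theta W}$ is almost a supermartingale. Each is a weighted count of the users of product 1, plus a correction of order $1/M$ that accounts for the users of product 2.

**Challenge.** The principal eigenvector is unsuitable as a weight, because it can concentrate on one hub and its entries can span many scales. Moreover, product 2 both spreads product 1 and blocks it by occupying users. We therefore cannot simply discard inconvenient transmissions.

Section II reviews related work, Section III defines the model, and Section IV states the results. Section V gives examples, Section VI outlines the proofs, and Section VII concludes. Complete proofs are in the appendices.

## II. Related Work

**Single-product diffusion.** Ganesh, Massoulié and Towsley [3] proved logarithmic extinction below $1/\lambda$, and showed that this bound is not tight on stars. On a star with $D=\lambda^2$ leaves and small $\sigma$, long lifetimes have an exponent of order $\sigma^2D$ [4], [5]. This quantity stays bounded in our regime. Fernley, Hirsch and Valesin [6] study stars whose center and leaves have different infection rates. In our model all users have the same parameters.

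**Non-exponential healing.** Under perfect privacy, the set of adopters is an SIS process whose healing time is a mixture of two exponentials. In the mean-field theory of Cator, van de Bovenkamp and Van Mieghem [7], only the mean number of infection attempts per infectious period matters. Ogura and Preciado [8] give extinction criteria for phase-type laws. Our results show that on stars the shape of the law can change the lifetime from logarithmic to $e^{c\lambda}$ at a fixed value of that mean.

**Competitive diffusion.** The stochastic model without privacy is Neuhauser's multitype contact process [9]. Klodt and Krejca [10] prove a survival threshold for a different two-party process, in which users have memory. Two losing strategies are known to combine into a winning one under fluctuating environments [11] and switching networks [12]. Here the network and all rates are constant in time.

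**Privacy-aware diffusion.** The model, inspired by randomized response [13], is due to [1]. That paper treats the mean-field equations, as does later work on mutating strains such as [14]. We know of no earlier lower bound on the lifetime of the stochastic privacy-aware process.

## III. System Model

The network is a finite connected undirected simple graph with vertex set $\mathcal V$ and $n\ge2$ users. Its adjacency matrix $A$ has largest eigenvalue $\lambda$. Every degree is at most $\lambda^2$, since the degrees are the diagonal entries of $A^2$. Each user is susceptible (state 0) or uses one product (state 1 or 2). Let $S$ and $F$ be the sets of users of the slow product 1 and the fast product 2, and let $O=S\cup F$.

### A. Privacy-Oblivious Competitive Diffusion

A user of product $k$ becomes susceptible at rate $\delta_k$, and passes product $k$ to each susceptible neighbor at rate $\beta_k$. If only one product is present, this is the SIS process.

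### B. Privacy-Aware Competitive Diffusion

A *privacy scheme* consists of numbers $r_{jk}>0$ with $r_{j1}+r_{j2}\le1$. The randomization is independent at each contact. A user $z$ therefore adopts product 1 at rate $b_z$ and product 2 at rate $Mb'_z$, where

$$b_z=\frac{\mathbf 1\{z\notin O\}}{\lambda}\big(\alpha_{11}A\mathbf 1_S+\alpha_{21}A\mathbf 1_F\big)_z,\qquad
b'_z=\frac{\mathbf 1\{z\notin O\}}{\lambda}\big(\alpha_{12}A\mathbf 1_S+\alpha_{22}A\mathbf 1_F\big)_z.\tag{2}$$

Users in $S$ heal at rate 1, and users in $F$ at rate $M$. Allowing $\alpha_{12}=\alpha_{21}=0$ recovers the privacy-oblivious process.

The mean-field threshold of [1] is $\Lambda=1$, where

$$\Lambda=\tfrac12\Big[\alpha_{11}+\alpha_{22}+\sqrt{(\alpha_{11}-\alpha_{22})^2+4\alpha_{12}\alpha_{21}}\Big]$$

is the spectral radius of $\alpha=(\alpha_{jk})$. It does not involve $M$.

**Problem statement.** On a finite network $\tau$ is finite, so survival means a long lifetime. For fixed $\alpha$ and large $\lambda$, we want to know when $\tau$ is long.

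A long lifetime is shared by both products. For a time interval $I$, let $H_k(I)$ be the expected total duration of the adoptions of product $k$ that begin in $I$. Each such adoption has mean duration $1/\delta_k$. Hence $H_1(I)=\mathbb E\int_I\sum_zb_z\,dt$ and $H_2(I)=\mathbb E\int_I\sum_zb'_z\,dt$. For positive $\alpha$, (2) gives

$$\min_j\frac{\alpha_{j2}}{\alpha_{j1}}\,H_1(I)\ \le\ H_2(I)\ \le\ \max_j\frac{\alpha_{j2}}{\alpha_{j1}}\,H_1(I).$$

So in every time interval each product has a share of expected usage that is bounded away from zero. This is what we mean by co-existence. A product may still be absent at particular instants.

## IV. Main Results

The positive constants $c,C,\lambda_0$ depend only on $\alpha$, and on $w$ in Theorem 1. They do not depend on the network or on $M$.

### A. Conditions for Long-Lived Co-Existence

**Theorem 1 (Arbitrary Network Topologies).** *Let all $\alpha_{jk}>0$ and $0<w<1$, and suppose that*

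$$\alpha_{12}\alpha_{21}>4+\frac4w.$$

*On every connected network with $\lambda\ge\lambda_0$ and for every $M\ge1$, the process in which all users start with product 1 satisfies*

$$\mathbb P\big(\tau\le e^{cM_*\lambda^{-w}}\big)\le Ce^{-cM_*\lambda^{-w}}.$$

**Remark 1.** The bound is useful when $M\gg\lambda^w$. For $M\ge\lambda$ it gives a lifetime of $\exp(c\lambda^{1-w})$. In that case the proof also shows that one suitably chosen initial user of product 1 achieves this lifetime with probability bounded away from zero.

A star with $D$ leaves has $\lambda=\sqrt D$. When $\alpha_{22}=0$, we read the fraction in (1) as 1.

**Theorem 2 (Star Topologies).** *Let all $\alpha_{jk}>0$, and suppose that $\Gamma>1$. On a star with $\lambda\ge\lambda_0$ and for every $M\ge1$, the process in which all users start with product 1 satisfies*

$$\mathbb P\big(\tau\le e^{cM_*}\big)\le Ce^{-cM_*}.$$

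Theorems 1 and 2 are proved in Appendices B and C.

### B. Conditions for No Long-Lived Co-Existence

**Theorem 3 (Upper Bounds on Stars).** *Let all $\alpha_{jk}\ge0$. On a star with $\lambda\ge\lambda_0$, for every $M\ge1$ and every initial state:*

*(a) if $\Gamma<1$, then $\mathbb E\tau\le C\log\lambda$;*

*(b) for any value of $\Gamma$, $\mathbb E\tau\le e^{CM_*}\log\lambda$.*

**Remark 2 (Both ingredients are needed).** Part (a) covers each product alone, which is the known case [3], and also the two in privacy-oblivious competition. Part (b) shows that the lifetime stays logarithmic under every privacy scheme if $M$ is bounded. When $\alpha$ is positive, $\Gamma>1$ and $M_*/\log\log\lambda\to\infty$, the process of Theorem 2 has $\log\mathbb E\tau=\Theta(M_*)$.

**Remark 3 (Comparing Theorems 1 and 3).** As $\alpha_{22}\to0$ we have $\Gamma\to\alpha_{12}\alpha_{21}$. So the sufficient condition $\alpha_{12}\alpha_{21}>8$ cannot be weakened by replacing 8 with a number below 1. By part (b), the exponent $M_*\lambda^{-w}$ is within a factor $O(\lambda^w)$ of the best one that could hold on all networks.

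For completeness we add a routine two-product version of the spectral bound in [3].

**Proposition 1.** *If all $\alpha_{jk}>0$ and $\Lambda<1$, then $\mathbb E\tau\le C\log n$ on every connected network, for every $M\ge1$ and every initial state.*

Theorem 3 is proved in Appendix C, and Proposition 1 in Appendix D.

## V. Examples

Let $\sigma_1=\sigma_2=\sigma$ and $M\ge\lambda$. Consider randomized response with privacy level $\epsilon$ per recommendation:

$$r_{11}=r_{22}=\frac{e^\epsilon}{1+e^\epsilon},\qquad r_{12}=r_{21}=\frac1{1+e^\epsilon}.$$

The mean-field threshold is $\sigma\lambda=1$ for every $\epsilon$. By Theorem 1, the condition $\sigma\lambda>2\sqrt2\,(1+e^\epsilon)$ gives long survival on every connected network with large $\lambda$. By Theorems 2 and 3, the exact threshold on large stars is

$$\sigma\lambda=(1+e^{-\epsilon})\sqrt{\ln(1+e^{2\epsilon})}.\tag{3}$$

The table evaluates these formulas.

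| $\epsilon$ | Mean-field threshold | Threshold on stars | Bound for all networks |
|---|---|---|---|
| $0$ (perfect privacy) | 1 | 1.665 | 5.66 |
| $\ln2$ | 1 | 1.903 | 8.49 |
| $\ln10$ | 1 | 2.363 | 31.12 |
| no privacy | 1 | $\infty$ | $\infty$ |

With $z=e^\epsilon\ge1$, the derivative of (3) has the sign of $(1+z)z^2/(1+z^2)-\ln(1+z^2)$. This is at least $z-\ln(1+z^2)>0$. So on stars, stronger privacy always lowers the threshold. As privacy disappears, the threshold diverges like $\sqrt{2\epsilon}$.

## VI. Proof Sketches of Theorems 1–3

### A. Basic Proof Ideas

With a single product on a star, about $\lambda$ leaves are adopters, and each pushes the hub at a rate of order $1/\lambda$. When the hub heals, there is a constant chance that all these leaves heal before it adopts again.

With privacy, the slow adopters also advocate the fast product, whose infection rate is about $M$ times larger. The hub then switches on and off many times during one slow adoption. While it is on, it advocates the slow product. The slow adopters therefore experience the average activity of the hub, and one gap in that activity no longer ends the process. We express this averaging by adding a corrector to a Lyapunov function, as in the perturbed test function method [15].

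### B. Ideas and Challenges to Establish Theorem 1

We direct each edge toward its endpoint with the larger eigenvector entry, and keep one band of eigenvector values. This produces a weight $\varphi$ for slow adopters and a weight $\psi$ for fast ones. To control blocking, the corrector rewards only the $L$ most valuable fast adopters, where $L$ is a small multiple of $\lambda$. It also charges every fast adopter a small amount, which is returned when that user heals.

### C. Ideas and Challenges to Establish Theorems 2 and 3

On a star, the corrector solves a pair of ordinary differential equations. It measures the expected time that the hub will spend with product 2 before a burst of fast adoptions ends. For a burst started by the hub, this time is $(e^{\alpha_{22}^2}-1)/\alpha_{22}^2$ in units of $1/M$. Small perturbations of the same corrector prove both sides of the threshold.

## VII. Conclusion

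Privacy can sustain two products that would each die out alone. With sufficiently separated healing rates, it makes a constant multiple of $1/\lambda$ enough for long survival on every connected network with large $\lambda$. We have not treated the critical case $\Gamma=1$ or found the best universal constant, which lies between 1 and 8.

## Appendix A. Useful Lemmas

Write $\mathcal L$ for the generator. Given a function $W$ of the state and $\theta>0$, put

$$\mathcal D=\sum\text{rate}\cdot(\Delta-\theta\Delta^2).$$

The sum runs over the transitions out of the current state, and $\Delta$ is the increment of $W$.

**Lemma 1.** *Suppose that $W=0$ at the empty state and $\theta|\Delta|\le1$ for all transitions. Let $N,C_*>0$. If $\mathcal D\ge0$ on $\{W\le N\}$ and $\mathcal D\ge-C_*W$ on $\{W>N\}$, then from any state $\xi$,*

$$\mathbb P\big(\tau\le e^{\theta N/4}\big)\le e^{-\theta W(\xi)}+C_*e^{-\theta N/4}.$$

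*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathcal Le^{-\theta W}\le-\theta e^{-\theta W}\mathcal D$. Since $xe^{-x}\le e^{-x/2}$, this is at most $C_*e^{-\theta N/2}$ in every state. The empty state is absorbing, so Dynkin's formula gives

$$\mathbb P(\tau\le t)\le\mathbb Ee^{-\theta W_t}\le e^{-\theta W(\xi)}+C_*te^{-\theta N/2}.$$

Take $t=e^{\theta N/4}$. ∎

**Lemma 2.** *Let $0<w<1$ and $0<s<s_0$, where $s_0^2=w/(4+4w)$. There is $m=m(w,s)>0$ with the following property. Every connected network with $\lambda>1$ has nonzero vectors $\varphi,\psi\ge0$ such that*

$$\max_x\varphi_x=1,\qquad A\varphi\ge s\lambda\psi,\qquad A\psi\ge s\lambda\varphi,$$

*and every nonzero entry of $\varphi$ or $\psi$ is at least $m\lambda^{-w}$.*

*Proof.* All norms are Euclidean.

*Step 1: orientation.* Let $v>0$ be the unit principal eigenvector. Put $B_{xy}=1$ if $x\sim y$ and $v_x\le v_y$, and $B_{xy}=0$ otherwise. The equation $Av=\lambda v$ shows that every row sum of $B$ is at most $\lambda$. It also shows that $B_{xy}=1$ implies $v_y/\lambda\le v_x\le v_y$. Since $B+B^T\ge A$ entrywise, we have $\|B^Tv\|\ge\langle v,Bv\rangle\ge\lambda/2$.

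*Step 2: one band.* We use the shifting technique of [16]. Take $t$ uniform on $[0,1+w)$. Let $f_t$ be the restriction of $v$ to the users $x$ for which $\log_\lambda v_x$ lies in one of the bands

$$t+i(1+w)+[0,w),\qquad i\in\mathbb Z.$$

Each user is kept with probability $p=w/(1+w)$. Hence $\mathbb E\|f_t\|^2=p$, and Jensen's inequality gives $\mathbb E\|B^Tf_t\|^2\ge p^2\lambda^2/4$. So some nonzero $f_t$ satisfies $\|B^Tf_t\|\ge s_0\lambda\|f_t\|$.

The values of $v$ in different bands differ by a factor greater than $\lambda$. By Step 1, the images under $B^T$ of different bands have disjoint supports. So the same inequality holds for a single nonempty band. After rescaling we obtain $f\ne0$ with nonzero entries in $[\lambda^{-w},1]$ and $\|B^Tf\|\ge s_0\lambda\|f\|$.

Let $\eta=(s_0-s)/2$ and $g=\|f\|\,B^Tf/\|B^Tf\|$, so that $\langle f,Bg\rangle\ge s_0\lambda\|f\|^2$. Replace by zero all entries of $g$ below $\eta\lambda^{-w}$. By the bound on row sums, this lowers $\langle f,Bg\rangle$ by at most $\sum_xf_x\,\eta\lambda^{1-w}\le\eta\lambda\|f\|^2$. We now have

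$$\langle f,Ag\rangle\ge(s+\eta)\lambda\|f\|^2,\qquad\|g\|\le\|f\|,\qquad|\operatorname{supp}f|+|\operatorname{supp}g|\le(1+\eta^{-2})\lambda^{2w}\|f\|^2.$$

*Step 3: pointwise inequalities.* Put $\zeta=\eta\lambda^{-2w}/(1+\eta^{-2})$. Over $0\le\varphi\le f$ and $0\le\psi\le g$, maximize the upper semicontinuous function

$$J=\frac2\lambda\langle\varphi,A\psi\rangle-s\big(\|\varphi\|^2+\|\psi\|^2\big)-\zeta\big(|\operatorname{supp}\varphi|+|\operatorname{supp}\psi|\big).$$

Since $J(f,g)\ge\eta\|f\|^2>0$, both vectors of a maximizer are nonzero.

Suppose that $\varphi_x>0$. Lowering $\varphi_x$ slightly cannot increase $J$, so $(A\psi)_x\ge s\lambda\varphi_x$. If $\varphi_x=f_x$, then $\varphi_x\ge\lambda^{-w}$. Otherwise $(A\psi)_x=s\lambda\varphi_x$, and comparison with the choice $\varphi_x=0$ gives $s\varphi_x^2\ge\zeta$. The same argument applies to $\psi$, with $\eta\lambda^{-w}$ in place of $\lambda^{-w}$. Finally, divide both vectors by $\max_x\varphi_x\le1$. ∎

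## Appendix B. Proving Theorem 1

We may assume that $M$ exceeds a large constant, since otherwise the claim holds by enlarging $C$.

### A. The Lyapunov Function

By hypothesis we can choose $s<s_0$ with $q:=s\sqrt{\alpha_{12}\alpha_{21}}>1$. Take $\varphi,\psi$ from Lemma 2, multiply $\psi$ by $\sqrt{\alpha_{21}/\alpha_{12}}$, and adjust $m$ accordingly. Then

$$\frac{\alpha_{21}}\lambda A\varphi\ge q\psi,\qquad\frac{\alpha_{12}}\lambda A\psi\ge q\varphi.\tag{4}$$

Degrees are at most $\lambda^2$, so every entry of $\psi$ is at most $\alpha_{21}\lambda$.

Choose $\eta\in(0,1/4)$ with $q_1:=(1+\eta)/(1-2\eta)<q$. Let $C_0=\max_j\alpha_{j2}/\alpha_{j1}$, so that $b'_z\le C_0b_z$. Put $\nu=\min\{1,\eta/(2C_0)\}$. Let $L=\lfloor\ell\lambda\rfloor$, where the constant $\ell\in(0,1]$ is chosen below.

For a set $U$ of users, write $\varphi(U)=\sum_{x\in U}\varphi_x$, and similarly $\psi(U)$. Define

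$$\Psi(U)=\max\{\psi(U'):U'\subseteq U,\ |U'|\le L\},$$

$$W=\varphi(S)+\frac{\Psi(F)-\nu\varphi(F)}M,\qquad\theta=\frac{\eta M_*}{(1+\alpha_{21})\lambda}.$$

Each increment of $W$ is a gain minus a loss:

| Transition | Rate | Gain | Loss |
|---|---|---|---|
| $z$ adopts product 1 | $b_z$ | $\varphi_z$ | $0$ |
| $z$ adopts product 2 | $Mb'_z$ | $(\Psi(F\cup\{z\})-\Psi(F))/M$ | $\nu\varphi_z/M$ |
| $z\in S$ heals | $1$ | $0$ | $\varphi_z$ |
| $z\in F$ heals | $M$ | $\nu\varphi_z/M$ | $(\Psi(F)-\Psi(F\setminus\{z\}))/M$ |

All gains and losses lie in $[0,\eta/\theta]$. Hence $\theta|\Delta|\le1$ and

$$\Delta-\theta\Delta^2\ge(1-\eta)\,\text{gain}-(1+\eta)\,\text{loss}.$$

Put

$$b=\sum_z\varphi_zb_z,\qquad b'=\sum_zb'_z\big(\Psi(F\cup\{z\})-\Psi(F)\big).$$

The gains, weighted by their rates, sum to $b+b'+\nu\varphi(F)$. The weighted losses sum to at most $\nu C_0b+\varphi(S)+\Psi(F)$. For the last term, note that only members of a fixed maximizing subset of $F$ can lower $\Psi(F)$, each by at most its own weight. Since $(1+\eta)\nu C_0\le\eta$, we obtain

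$$\mathcal D\ge(1-2\eta)Q,\qquad Q:=b+b'+\nu\varphi(F)-q_1\big(\varphi(S)+\Psi(F)\big).\tag{5}$$

### B. Bounding the Drift

Let $U$ be a set of at most $L$ users of product $j$. Keep only their contributions to $b$. By (4),

$$b\ge\frac{\alpha_{j1}}\lambda\sum_{y\in U}\big((A\varphi)_y-\varphi(O)\big)\ge\frac{\alpha_{j1}}{\alpha_{21}}\,q\,\psi(U)-\alpha_{j1}\ell\,\varphi(O).$$

Apply this to maximizing subsets of $F$ and of $S$, and use $\Psi(O)\le\Psi(S)+\Psi(F)$. We get

$$b\ge q\Psi(F)-\alpha_{21}\ell\,\varphi(O),\qquad\Psi(O)\le C_1\big(b+\varphi(O)\big),\tag{6}$$

where $C_1=\max\{1+\alpha_{21}/\alpha_{11},\,2\alpha_{21}\}$. Put $C_2=\alpha_{21}+\alpha_{12}C_1$. Now fix $\ell$ so small that

$$C_2\ell\le\frac\nu2,\qquad\frac{q-C_2\ell}{1+C_2\ell}\ge q_1.$$

*1) Uncrowded states.* Call a state *uncrowded* if

$$|S\cap\operatorname{supp}\varphi|\le L\quad\text{and}\quad|O\cap\operatorname{supp}\psi|<L.$$

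In such a state $\psi(O)=\Psi(O)$, and $\Psi(F\cup\{z\})-\Psi(F)=\psi_z$ for $z\notin O$. By (4),

$$b'\ge\frac{\alpha_{12}}\lambda\sum_{x\in S\cap\operatorname{supp}\varphi}\big((A\psi)_x-\psi(O)\big)\ge q\varphi(S)-\alpha_{12}\ell\,\Psi(O).$$

Together with (6), this gives

$$b+b'\ge q\big(\varphi(S)+\Psi(F)\big)-C_2\ell\big(b+\varphi(S)+\varphi(F)\big).$$

Therefore

$$(1+C_2\ell)\big(b+b'+\nu\varphi(F)\big)\ge(q-C_2\ell)\big(\varphi(S)+\Psi(F)\big),$$

and so $Q\ge0$ in every uncrowded state.

*2) Arbitrary states.* By (6), $(q_1/q)b\ge q_1\Psi(F)-(\nu/2)\varphi(O)$. With $C_3=q_1+2$, it follows that

$$Q\ge(1-q_1/q)\,b+\frac\nu2\varphi(F)+\varphi(S)-C_3\varphi(S).$$

The definition of $W$ gives $\varphi(S)\le W+\nu\varphi(F)/M$. So for $M\ge4C_3$, every state satisfies

$$Q\ge c_1\big(b+\varphi(O)\big)-C_3W,\qquad c_1=\min\{1-q_1/q,\ \nu/4\}.\tag{7}$$

*3) Crowded states.* If a state is not uncrowded, then $\varphi(O)$ or $\Psi(O)$ is at least $Lm\lambda^{-w}$. In either case, (6) and $C_1\ge1$ give $b+\varphi(O)\ge Lm\lambda^{-w}/C_1$. For large $\lambda$ we have $L\ge\ell\lambda/2$. By (7), $Q\ge0$ in such a state whenever

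$$W\le N:=c_2\lambda^{1-w},$$

where $c_2>0$ is a small constant.

### C. Completing the Proof

By (5) and the three cases above, Lemma 1 applies with $C_*=C_3$. The quantity $\theta N$ is a constant multiple of $M_*\lambda^{-w}$.

Choose $y$ with $\psi_y>0$. When all users have product 1, (4) gives

$$W=\varphi(\mathcal V)\ge(A\varphi)_y\ge m\lambda^{1-w}/\alpha_{21}.$$

This is at least $N$ after decreasing $c_2$, which proves Theorem 1.

For Remark 1, start from a single user $x$ with $\varphi_x=1$. Then $W=1$, and $\theta$ is a positive constant when $M\ge\lambda$. Lemma 1 gives the claim. ∎

## Appendix C. Proving Theorems 2 and 3

### A. The Corrector

Let $h\in\{0,1,2\}$ be the state of the hub, and let $n_k$ be the number of leaves using product $k$. Put

$$a=\alpha_{22},\qquad u=\frac{n_2}\lambda,\qquad\rho=1-\frac{n_1+n_2}{\lambda^2},\qquad Y=u+\mathbf 1\{h\ne0\},\qquad Z=n_1+\lambda Y.$$

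With the convention $\alpha_{0k}=0$, the transitions are:

| Transition | Rate | Transition | Rate |
|---|---|---|---|
| $n_1\to n_1+1$ | $\lambda\rho\,\alpha_{h1}$ | $n_1\to n_1-1$ | $n_1$ |
| $n_2\to n_2+1$ | $M\lambda\rho\,\alpha_{h2}$ | $n_2\to n_2-1$ | $M\lambda u$ |
| $h:0\to1$ | $\alpha_{11}n_1/\lambda+\alpha_{21}u$ | $h:1\to0$ | $1$ |
| $h:0\to2$ | $M(\alpha_{12}n_1/\lambda+au)$ | $h:2\to0$ | $M$ |

Let $\mathcal L^\circ$ be the generator on $\{h\ne1\}$ obtained by deleting the transition $0\to1$. For functions $G_0,G_2$ on $[0,\infty)$, define

$$(\mathcal AG)_2=(a-u)G_2'+G_0-G_2,\qquad(\mathcal AG)_0=-uG_0'+au(G_2-G_0).$$

Suppose that $G_0,G_2$ have bounded first and second derivatives. For a constant $\omega>0$, put

$$V=n_1+\frac{\omega\lambda}MG_h(u).$$

Taylor's formula and the identity $\lambda(1-\rho)=n_1/\lambda+u$ give, uniformly in $M$ and in the state,

$$\mathcal L^\circ V=-n_1+\alpha_{21}\lambda\mathbf 1\{h=2\}+\omega\lambda(\mathcal AG)_h+\omega\alpha_{12}n_1(G_2-G_0)\mathbf 1\{h=0\}+O(Z/\lambda).\tag{8}$$

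Now define

$$d(u)=\int_0^1e^{a(a-u)t}\,dt,\qquad g_0(u)=a\int_0^ud(t)\,dt,\qquad g_2=g_0+d.$$

The function $d$ is positive and nonincreasing, and $\Gamma=\alpha_{12}\alpha_{21}d(0)$. The functions $g_0,g_2$ are nonnegative and have bounded first and second derivatives. They are $O(\log(2+u))$, because $d(u)=O(1/(1+u))$ when $a>0$.

Integration by parts gives $(a-u)(d'+ad)=d-1$. Consequently

$$(\mathcal Ag)_h=-\mathbf 1\{h=2\}.\tag{9}$$

For any real $\eta$, the functions $G_h=(1+(a+1)\eta)g_h+\eta u$ therefore satisfy

$$(\mathcal AG)_h=-\mathbf 1\{h=2\}-\eta Y.\tag{10}$$

### B. Proof of Theorem 2

Choose $\eta>0$ and $u_0\in(0,1)$ so small that

$$\alpha_{12}\alpha_{21}\big(1-(a+1)\eta\big)d(u_0)>1,\qquad\eta\,\alpha_{12}\alpha_{21}<\alpha_{11}.\tag{11}$$

Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For a large constant $u_1\ge2$, put

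$$G_h(u)=\big(1-(a+1)\eta\big)\chi(u/u_1)\,g_h(u)-\eta u\quad(h=0,2),\qquad G_1(u)=-\eta u.$$

In $\mathcal AG$, differentiating the cutoff contributes $O(\log u_1)$, and only where $u\ge u_1$. By (9), we can fix $u_1$ so large that

$$(\mathcal AG)_h\ge-\mathbf 1\{h=2\}+\eta Y/2\qquad(h=0,2).\tag{12}$$

The differences $G_h-G_{h'}$ are bounded, and $G_2\ge G_0\ge G_1$. Define

$$W=n_1+\frac{\alpha_{21}\lambda}MG_h(u).$$

*1) The drift.* First let $h\ne1$. The transition $0\to1$ has rate $O(Z/\lambda)$ and increment $O(\lambda/M)$. So (8) and (12) give

$$\mathcal LW\ge-n_1+\alpha_{12}\alpha_{21}n_1(G_2-G_0)\mathbf 1\{h=0\}+\frac{\eta\alpha_{21}}2\lambda Y-CZ/M_*.$$

Now let $h=1$. Healing of the hub does not decrease $W$, so

$$\mathcal LW\ge-n_1+\lambda\rho\,(\alpha_{11}-\eta\alpha_{12}\alpha_{21})+\eta\alpha_{21}\lambda u\ge-n_1+c\lambda Y-CZ/\lambda.$$

If $Y\le u_0$, then $h=0$ and $G_2-G_0\ge(1-(a+1)\eta)d(u_0)$. By (11), every state therefore satisfies

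$$\mathcal LW\ge cZ-2n_1\mathbf 1\{Y>u_0\}-CZ/M_*.$$

*2) The fluctuations.* The transitions fall into three groups:

- changes of $n_1$, with total rate $O(Z)$ and increments $\pm1$;
- changes of $n_2$, with total rate $O(MZ)$ and increments $O(1/M)$;
- changes of $h$, with total rate $O(MZ/\lambda)$ and increments $O(\lambda/M)$.

Take $\theta=\theta_0M_*/\lambda$. Then $\theta|\Delta|\le C\theta_0$ and $\theta\sum\text{rate}\cdot\Delta^2\le C\theta_0Z$. Fix a small $\theta_0$. As in Appendix B, we may assume that $M_*$ is large. Then for some $c_1>0$,

$$\mathcal D\ge c_1Z-2n_1\mathbf 1\{Y>u_0\}.$$

*3) Conclusion.* We have $n_1\le W+\eta\alpha_{21}\lambda u/M$. So for large $M$ and $Y>u_0$,

$$\mathcal D\ge c_1\lambda u_0/2-2W.$$

For $Y\le u_0$ we have $\mathcal D\ge0$. Lemma 1 thus applies with $N=c_1u_0\lambda/4$ and $C_*=2$. Initially $W=\lambda^2\ge N$, and $\theta N$ is a constant multiple of $M_*$. ∎

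### C. Proof of Theorem 3

*1) The chain $\mathcal L^\circ$ dies out quickly when $\Gamma<1$.* Choose $\omega>\alpha_{21}$ and $\eta>0$ with

$$\omega\alpha_{12}\big(1+(a+1)\eta\big)d(0)<1,$$

and take $G$ as in (10). Since $g_0(0)=0$ and $M\ge1$, we have $0\le V\le CZ$. By (8) and (10), $\mathcal L^\circ V\le-cZ$ for large $\lambda$.

Write $\mathbb E^\circ$ for expectation under this chain. The two bounds imply $\mathbb E^\circ V_T\le V_0e^{-cT}$, after decreasing $c$, and $\mathbb E^\circ\int_T^\infty Z\,dt\le C\,\mathbb E^\circ V_T$. Moreover $Z\ge1$ until extinction. Therefore

$$\mathbb E^\circ\!\int_0^\infty Z\,dt\le CZ_0,\qquad\mathbb E^\circ(\tau-T)_+\le CZ_0e^{-cT}.\tag{13}$$

*2) Restoring deleted transitions.* Suppose that we delete some transitions of the true chain, and obtain a chain on $\{h\ne1\}$ that satisfies (13). Suppose also that the deleted transitions have total rate at most $CRZ/\lambda$, for some $R\ge1$. Let $H$ be the integral of this rate up to extinction. By considering the event that no deleted transition occurs, we get

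$$\mathbb P(\tau\le t)\ge\mathbb E^\circ\big[e^{-H};\,\tau\le t\big].$$

Start from a state with $h\ne1$ and $Z=O(\lambda)$. By (13) and Markov's inequality, each of the events $\{H\le CR\}$ and $\{\tau\le C\log\lambda\}$ has $\mathbb P^\circ$-probability at least $3/4$ for a suitable $C$. Hence

$$\mathbb P(\tau\le C\log\lambda)\ge\tfrac12e^{-CR}.\tag{14}$$

We use three choices of deleted transitions.

- If $\Gamma<1$, delete only $h:0\to1$. Then $R=1$.
- For any $\Gamma$, delete $h:0\to1$ and the part $M\alpha_{12}n_1/\lambda$ of the rate of $h:0\to2$. What remains is $\mathcal L^\circ$ with $\alpha_{12}=0$, so Step 1 applies. Here $R=M$.
- For any $\Gamma$, delete $h:0\to1$ and all increases of $n_1$ while $h=2$. What remains is $\mathcal L^\circ$ with $\alpha_{21}=0$, so Step 1 applies. Here $R=\lambda$.

*3) Arbitrary initial states.* Let $\alpha^*=\max_{j,k}\alpha_{jk}$. The probability $p(t)$ that a given leaf uses product $k$ satisfies $p'\le\delta_k(\alpha^*/\lambda-p)$. So $\mathbb E(n_1+n_2)\le2(1+\alpha^*)\lambda$ at time $\ln\lambda$.

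If $h=1$ at that time, wait until the hub heals. The wait is exponential with mean 1, and until it ends the leaves evolve with the hub held fixed. The same differential inequality shows that the wait adds at most $2\alpha^*\lambda$ to $\mathbb E(n_1+n_2)$.

By Markov's inequality, the chain therefore reaches a state with $h\ne1$ and $Z=O(\lambda)$ within time $O(\log\lambda)$, with probability at least $1/2$. Combined with (14), this shows that from every state extinction occurs within time $O(\log\lambda)$ with probability at least $e^{-CR}/4$. Repeating the trial gives

$$\mathbb E\tau\le Ce^{CR}\log\lambda.$$

Taking $R=1$ proves (a). Taking $R=M_*$ proves (b). ∎

## Appendix D. Proving Proposition 1

Assume that the initial state is nonempty. Let $p_k(t)$ be the vector of probabilities that each user has product $k$, and put $z_k=\|p_k\|_2$. This is positive for $t>0$. Dropping the indicators in (2) gives, entrywise,

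$$p_k'\le\delta_k\Big(-p_k+\sum_j\alpha_{jk}Ap_j/\lambda\Big).$$

Taking the inner product with $p_k\ge0$ yields $z_k'\le\delta_k(-z_k+\sum_j\alpha_{jk}z_j)$.

Choose $e_1,e_2>0$ with $\sum_k\alpha_{jk}e_k=\Lambda e_j$, and put $V=\sum_ke_kz_k/\delta_k$. Then

$$V'\le-(1-\Lambda)\sum_ke_kz_k\le-(1-\Lambda)V.$$

Since $V(0)\le C\sqrt n$ and $\mathbb P(\tau>t)\le\sqrt n\,(z_1+z_2)$, we obtain

$$\mathbb E\tau\le T+\sqrt n\int_T^\infty(z_1+z_2)\,dt\le T+Cne^{-(1-\Lambda)T}.$$

Take $T=\ln n/(1-\Lambda)$. ∎
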